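# THE VALUE OF A GENERAL CONVEX PROGRAM REQUIRES TWO LIMITS

Claude

*Autonomous unpublished manuscript*

## Abstract

Duffin obtained a perfect dual of the convex program, free of constraint qualifications, by placing a limit in front of the Lagrangian supremum. We show that this second limiting operation is forced by the problem.

Consider methods which evaluate the data and all derivatives exactly on affine subspaces of dimension $k\ge0$, and which minimize tilted, augmented or proximal Lagrangians exactly. Such a method can converge to the value of every consistent convex program in $n$ variables if and only if $n\le k+2$. Thus with point evaluations no method converges on all programs in three variables. This holds even for randomized methods, and for programs with a linear objective, one $C^\infty$ constraint and an attained minimum.

On the other hand, one method using only approximate function values gives, for every convex program, a sequence whose upper limit is the value and whose lower limit is the subvalue.

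Finally let $n\ge2$. A complete separable metric space of multipliers carries a perfect dual, upper semicontinuous in the multipliers and the data, if and only if it is not $\sigma$-compact. In particular, finitely many multipliers never suffice for such a dual.

## 1. Introduction

We are concerned with the following problem.

**Program P.** *Given finite convex functions $g_0,\dots,g_p$ on $R^n$, with $p\ge1$, find*
$$M_P=\inf g_0(z)\quad\text{subject to}\quad g_j(z)\le0,\qquad j=1,\dots,p.$$

The program is *consistent* if its feasible set $F$ is not empty. Relax the constraints to $g_j\le\delta$ and let $\delta\downarrow0$. The limiting value is the *subvalue* $M_*$. It can be smaller than $M_P$, and then ordinary Lagrange multipliers miss the value. Duffin [8] repaired this defect with the following dual.

**Program Q.** *Find*
$$M_Q=\lim_{\nu\to\infty}\ \sup_{\lambda\ge0,\ \|\mu\|_\infty\le1/\nu}\ \inf_z\Big[g_0(z)+\sum_{j=1}^p\lambda_jg_j(z)+\mu\cdot z\Big].$$

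He proved that P and Q are in perfect duality. In particular $M_Q=M_P$ whenever $M_P$ is finite.

Suppose that the unconstrained infimum in Q can be found exactly. Two infinite processes remain, one inside the other, whereas the Kuhn–Tucker theory needs only one. This raises two questions. Can a better dual dispense with the outer limit? Can an iterative method interleave the two processes into one convergent sequence?

We obtain three results.

1. A method using only approximate function values produces numbers $V_s$ with $\limsup V_s=M_P$ and $\liminf V_s=M_*$ for every program (Theorem 1).
2. Allow exact evaluation on affine subspaces of dimension $k$ and exact minimization of Lagrangians, as defined in Section 2. A method converging to $M_P$ on all consistent programs exists if and only if $n\le k+2$ (Theorem 2). No restriction is placed on memory or computing power. This is the central result.
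3. For $n\ge2$, no upper semicontinuous dual with a $\sigma$-compact space of multipliers is perfect. Every complete separable metric space that is not $\sigma$-compact carries one that is (Theorem 3).

The negative results begin with an infinite linear program whose value is the upper limit of a prescribed sequence. We merge its constraints into one smooth convex function. Above any positive level this function depends on only finitely many terms of the sequence. We then place the feasible set in a plane that the method never finds. Every answer, although exact and possibly global, now reveals only finitely many terms.

Limiting Lagrangians were developed further by Duffin and Jeroslow [9] and by Borwein [5]. Finite exact duals are known for special classes. Ramana [17] treats semidefinite programs and Hu [13] treats second-order cone programs. The general theories of [3], [6] and [15] use directions of constancy, minimal faces or nonclosed cones. Theorem 3 shows that some departure from continuity is unavoidable in a general finite-dimensional dual.

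Particular methods have been studied without constraint qualifications in [1] and [19], and [19] shows that Douglas–Rachford splitting can find the wrong value. Limits lying between the primal and dual values of semidefinite programs are studied in [21]. Lower bounds for zero-respecting methods on convex bilevel problems, with a prescribed number of steps, are given in [22]. The impossibility results of [2] concern computing minimizers to a guaranteed accuracy from inexact data. Here the dimension is fixed, the answers are exact, and neither a rate nor a stopping rule is requested. To our knowledge Theorems 2 and 3 are new.

The oracle viewpoint is that of Nemirovski and Yudin [16]. The counting of limits comes from Doyle and McMullen [7] and Hansen [12]. That an upper limit cannot be recovered as an ordinary limit is classical; see [11], [14].

## 2. Methods

A method knows $n$ and $p$ and asks questions about the data, one at a time. After answer number $s$ it announces a number $V_s\in[-\infty,+\infty]$. Questions and announcements are arbitrary functions of the preceding answers. There are three kinds of question.

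*Value question.* The method names a point $z$ and a tolerance $\eta>0$. It receives $g_0(z),\dots,g_p(z)$ with errors less than $\eta$. A convergence guarantee must hold for all such errors.

*Flat question.* The method names a flat, that is, an affine subspace. It receives the exact restrictions of the $g_j$ to the whole flat. It also receives their subdifferentials in $R^n$, and all derivatives that exist, at every point of the flat. Dimension zero gives exact evaluation of every order. Dimension one includes exact line search.

*Lagrange question.* The method names a number $\lambda_0\ge0$ and finite convex nondecreasing functions $\psi_1,\dots,\psi_p$ on $R$. It also names a finite function $\rho$ on $R^n$ which is affine or strongly convex. Put $h=\lambda_0g_0+\rho$. The method receives the exact infimum over $R^n$ of
$$h(z)+\sum_{j=1}^p\psi_j(g_j(z)).\tag{1}$$
Unless $h$ is constant, it also receives the set of all minimizers.

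Formula (1) covers the Lagrange function of Program Q, exterior penalties, augmented Lagrangians and the proximal maps of the $g_j$. The exception for constant $h$ prevents the method from simply asking for the set $F$.

**DEFINITION.** *For $k\ge0$, a $k$-method may ask value questions, Lagrange questions, and flat questions of dimension at most $k$.*

A randomized method depends also on a random seed. In that case we assume that each $V_s$ is jointly measurable in the seed and the data. Unless otherwise stated, the data carry the topology of uniform convergence on bounded sets.

We write
$$B_R=[-R,R]^n,\qquad v(z)=\max(0,g_1(z),\dots,g_p(z)).$$
On $B_{2R}$ a convex function $g$ is at most its largest vertex value $U$ and at least $2g(0)-U$. These bounds give a Lipschitz constant on $B_R$. Hence finitely many value questions give continuous approximations to $g_0$ and $v$ on $B_R$, with any prescribed uniform error.

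## 3. The value gap as an oscillation

**THEOREM 1.** *There is a method using only value questions such that, for every Program P,*
$$\liminf_{s\to\infty}V_s=M_*,\qquad\limsup_{s\to\infty}V_s=M_P.$$

*Proof.* Put
$$u(R,\delta)=\inf\{g_0(z):z\in B_R,\ v(z)\le\delta\},$$
where $B_\infty=R^n$ and $\inf\emptyset=+\infty$. Then $u(R,0)\downarrow M_P$ as $R\to\infty$, and $u(\infty,\delta)\uparrow M_*$ as $\delta\downarrow0$. For finite $R$, compactness gives $u(R,\delta)\uparrow u(R,0)$.

For integers $R,\nu\ge2$, find continuous approximations $\tilde g_0,\tilde v$ on $B_R$ with error at most $1/(R\nu)$. Let $w(R,\nu)$ be the infimum of $\tilde g_0$ on $B_R$ subject to $\tilde v\le1/\nu$. Then
$$u\Big(R,\frac2\nu\Big)-\frac1{R\nu}\ \le\ w(R,\nu)\ \le\ u\Big(R,\frac1{2\nu}\Big)+\frac1{R\nu}.$$
Three facts follow.

(i) As $\min(R,\nu)\to\infty$, all limit points of $w$ lie in $[M_*,M_P]$. This is because $u(\infty,\delta)\le u(R,\delta)\le u(R,0)$.

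(ii) There are $\nu_m\ge m$ with $w(m,\nu_m)\to M_P$, since $w(m,\nu)\to u(m,0)$ as $\nu\to\infty$.

(iii) There are $R_m\ge m$ with $w(R_m,m)\to M_*$. This follows from (i) and from $\limsup_Rw(R,m)\le u(\infty,1/(2m))\le M_*$.

For each $m\ge2$ divide $[-\infty,+\infty]$ into $m$ intervals of length $\pi/m$ in the arctangent metric. The *mark* of $(R,\nu)$ consists of $m=\min(R,\nu)$ and the interval of this division which contains $w(R,\nu)$.

The method runs through all pairs $(R,\nu)$. It announces $w(R,\nu)$ when the mark has not occurred before. At all other times it repeats its last announcement, starting from zero.

Each $m$ causes at least one and at most $m$ new announcements. So $m\to\infty$ along the new announcements, and by (i) their limit points lie in $[M_*,M_P]$. Every $w(R,\nu)$ is within $\pi/m$ of an announcement having the same $m$. By (ii) and (iii), both $M_P$ and $M_*$ are limit points. ∎

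**COROLLARY 1.** *This method converges to $M_P$ exactly when $M_*=M_P$. That is so for a consistent program if $F$ is bounded, or if $n=1$, or if the data are real analytic.*

*Proof.* The first statement is immediate. If $F$ is nonempty and bounded then $\{v\le1\}$ is compact, so $M_*=M_P$.

Let $n=1$ and $v(z_i)\to0$. The $z_i$ outside the interval $F$ approach its finite endpoints, so $\liminf g_0(z_i)\ge M_P$.

For a consistent program with analytic convex data, Rockafellar [18] proved that the ordinary Lagrange dual has value $M_P$. That dual value is at most $M_*$. ∎

An upper limit is a limit of suprema. Thus two limits always suffice, and we turn to their necessity.

## 4. An infinite linear program

Let $n\ge2$ and $d=n-2$. Write $z=(x,y,t)$ with $x,y$ real and $t\in R^d$. Take a sequence $a=(a_1,a_2,\dots)$ in $[0,1]$ and a point $\theta\in[0,1)^d$. Let $\theta^i$ be obtained by rounding each coordinate of $\theta$ down to a multiple of $2^{-i}$. The following program is a variant of the familiar examples of gaps in infinite linear programming; compare [10].

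**Program A.** *Find the infimum of $y$ subject to the following constraints, for $i\ge1$ and $1\le j\le d$:*
$$\begin{array}{lll}\text{block }0:&x\ge0,\quad y\ge0,&0\le t_j\le1,\\[2pt]\text{block }i:&y+x/i\ge a_i,&\theta^i_j\le t_j\le\theta^i_j+2^{-i}.\end{array}$$

The constraints on $t$ say exactly that $t=\theta$. Every feasible $y$ is at least $\limsup a_i$. For a positive integer $I$ the point $(I,\sup_{i>I}a_i,\theta)$ is feasible. Hence
$$M_A=\limsup_{i\to\infty}a_i.\tag{2}$$

Call $a$ *binary* if its terms are zeros and ones, and *terminating* if its terms are eventually zero. For binary $a$ the value is attained. It is $0$ if $a$ is terminating and $1$ otherwise.

Put each constraint in the form $\ell(z)\le0$ by moving all terms to one side, and multiply those of block $i$ by $2^{-i}$. The resulting affine functions satisfy $|\nabla\ell|\le1$. Let $H=\max(0,\sup\ell)$, and let $H_0$ be the same expression for block $0$ alone. Directly from the constraints,
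$$\ell(z)\le2^{-i}(1+2H_0(z))\qquad\text{for $\ell$ in block }i\ge1.\tag{3}$$

## 5. Transformation to a smooth convex program

Put $\varphi(\sigma)=\sigma e^{-1/\sigma}$ for $\sigma>0$ and $\varphi(\sigma)=0$ otherwise. This function is $C^\infty$ and convex, with $0\le\varphi'\le1$. Put $\chi(\sigma)=e\,\varphi(\sigma-1)$. Then $\chi=0$ on $(-\infty,1]$ and $\chi(2)=1$. Define
$$\Phi(z,\gamma)=\sum_\ell\chi(\ell(z)/\gamma),\qquad G(z)=\inf\{\gamma>0:\Phi(z,\gamma)\le1\}.$$
By (3) the sum is locally finite for $\gamma>0$. This device is borrowed from Kuiper's smooth norm on the space of null sequences; see [4].

The number $G(z)$ is the gauge of the convex set $\{(\sigma_\ell):\sum\chi(\sigma_\ell)\le1\}$, evaluated at the sequence $(\ell(z))$. That gauge is sublinear. It lies between $\frac12\sup\sigma_\ell^+$ and $\sup\sigma_\ell^+$. Consequently $G$ is convex and
$$H/2\le G\le H,\qquad|G(z)-G(z')|\le|z-z'|.\tag{4}$$
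For the same reason, replacing $a$ by $a'$ changes $G$ by at most $\sup_i2^{-i}|a_i-a'_i|$.

**Program S$(a,\theta)$.** *Find the infimum of $y$ subject to the single constraint*
$$g(z):=\varphi(G(z))\le0.$$

This is a case of Program P. (For $p>1$ repeat the constraint.) Its data depend continuously on $a$ in the product topology.

Let $G_m$ be defined like $G$, using only blocks $0,\dots,m$.

**Truncation Lemma.** *For $m\ge2$, throughout $R^n$,*
$$\max(G,2^{-m})=\max(G_m,2^{-m}).$$

*Proof.* Clearly $G_m\le G$. Put $\gamma=\max(G_m(z),2^{-m})$. Then $H_0(z)\le2\gamma$. By (3), every $\ell$ in a later block satisfies
$$\ell(z)\le2^{-m-1}(1+4\gamma)\le\gamma.$$
These blocks contribute nothing to $\Phi(z,\gamma)$. Hence $\Phi(z,\gamma)\le1$ and $G(z)\le\gamma$. ∎

Call two programs S *$m$-neighbors* if their blocks $0,\dots,m$ coincide. By the lemma, $m$-neighbors have the same open set $\{G>2^{-m}\}$ and the same function $G$ on it.

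**Smoothness Lemma.** *The function $g$ is convex and $C^\infty$. Each derivative of positive order is bounded on $R^n$, uniformly in $a$ and $\theta$. Program S has value $\limsup a_i$ and subvalue $0$. For binary $a$ its minimum is attained.*

*Proof.* Convexity is clear. Let $\gamma=G(z)>0$. Then $\Phi(z,\gamma)=1$. Since $\sigma\chi'(\sigma)\ge\chi(\sigma)$, we have
$$-\gamma\,\partial_\gamma\Phi(z,\gamma)\ge1.\tag{5}$$
So $G$ is $C^\infty$ near $z$ by the implicit function theorem.

Terms of $\Phi$ with $\ell(z)\le\gamma$ vanish at $(z,\gamma)$ with all their derivatives. By (3) and (4) there are $O(1+1/\gamma)$ other terms, and they satisfy $\gamma<\ell(z)\le2\gamma$. A derivative of order $r$ of one such term is $O(\gamma^{-r})$.

Repeated implicit differentiation, using (5), now bounds each derivative of $G$ of order $r\ge1$ by $C\gamma^{1-r}(1+1/\gamma)^N$. Here $C$ and $N$ depend only on $r$ and $n$. By the chain rule, each derivative of $g$ of positive order is at most
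$$C'e^{-1/\gamma}(1+1/\gamma)^{N'}\tag{6}$$
in absolute value. This is bounded, and it is $O(\gamma^2)$ as $\gamma\to0$. Also $\gamma\le\operatorname{dist}(z,F)$ by (4). By induction on the order, all derivatives of $g$ exist and vanish on $F$ and are continuous.

By (4), Programs S and A have the same feasible set. This gives the statements about the value and its attainment.

If $g(z)\to0$ then $H(z)\to0$, so $\liminf y\ge0$. At the point $(I,0,\theta)$ we have $g\le H\le2^{-I}$. Hence the subvalue is $0$. ∎

## 6. The failure of one limit

In this section $n\ge k+3$, so that $d>k$. Value questions are answered exactly and count as flat questions.

**Concealment Lemma.** *To each question $q$ of a $k$-method there corresponds a set $Z(q)\subset R^d$ of measure zero with the following property. For every $a$ and every $\theta\notin Z(q)$, there is an $m$ such that all $m$-neighbors of S$(a,\theta)$ give the same answer to $q$.*

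*Proof.* For a flat question, let $Z(q)$ be the projection of the flat on the $t$-space. It is a flat of dimension less than $d$. If $\theta\notin Z(q)$, choose $i\ge1$ so that the distance from $\theta$ to $Z(q)$ in the maximum norm exceeds $2^{1-i}$.

Every point of the named flat then violates a constraint of block $i$ by more than $2^{-i}$. So $H>2^{-2i}$ and $G>2^{-2i-1}$ on the whole flat. The Truncation Lemma applies with $m=2i+1$.

A Lagrange question concerns $h+\psi(g)$, with $\psi$ finite, convex and nondecreasing. The function $h=\lambda_0y+\rho$ does not depend on $a$ or $\theta$. There are three cases.

*Suppose $h$ is constant.* The answer is always $h+\psi(0)$. Take $Z(q)$ empty.

*Suppose $h$ is strongly convex.* Let $Z(q)$ consist of the $t$-part of the minimizer of $h$. Let $z^*$ be the unique minimizer of $h+\psi(g)$.

If $G(z^*)=0$, then $\psi(g(z))-\psi(0)=O(|z-z^*|^2)$. Thus $h(z)\ge h(z^*)-O(|z-z^*|^2)$, and by convexity $z^*$ minimizes $h$. Since $z^*$ is feasible, this gives $\theta\in Z(q)$.

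So for $\theta\notin Z(q)$ we may choose $m\ge2$ with $2^{-m}<G(z^*)$. All $m$-neighbors have the same $g$ near $z^*$. By strong convexity they have the same minimizer and the same minimum.

*Suppose $h$ is affine with gradient $c\ne0$.* Take $Z(q)$ empty. Since $\varphi'(0)=0$, there is a $\tau>0$ with
$$\psi(\varphi(2\tau))-\psi(0)\le|c|\tau/2.$$
From any point with $G\le\tau$, take a step of length $\tau$ in the direction $-c$. By (4) the new point has $G\le2\tau$, so $h+\psi(g)$ has fallen by at least $|c|\tau/2$. Hence a finite infimum equals the infimum over $\{G>\tau\}$, and all minimizers lie in this set. This holds for every Program S.

Choose $m\ge2$ with $2^{-m}\le\tau$. Two $m$-neighbors have the same set $\{G>\tau\}$. Their functions $h+\psi(g)$ agree there and differ by a bounded amount elsewhere. So either both infima are $-\infty$, or both are finite and equal, with the same minimizers. ∎

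We can now state the main theorem.

**THEOREM 2.** *Let $k\ge0$.*

*(a) If $n\ge k+3$, then for every deterministic $k$-method there is a Program S$(a,\theta)$, with $a$ binary, on which $|V_s-M_P|\ge\frac12$ for infinitely many $s$. For every randomized $k$-method there is such a program with*
$$\limsup_{s\to\infty}\ \Pr\big(|V_s-M_P|\ge\tfrac12\big)\ge\tfrac12.$$

*(b) If $n\le k+2$, there is a deterministic $k$-method with $V_s\to M_P$ for every consistent Program P. It uses neither derivatives nor Lagrange questions.*

The programs in (a) have value $0$ or $1$, so the bound says that no method does better than a coin toss in the worst case. Part (b) is proved in the next section.

*Proof of (a).* Fix a deterministic method and consider only binary $a$. Call a run *clean through step $s$* if $\theta\notin Z(q)$ for each of its first $s$ questions $q$.

Apply the Concealment Lemma to these questions in turn. It gives an $m$ such that all $m$-neighbors produce the same first $s$ questions and answers. They therefore produce the same $V_s$ and the same next question.

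There are only finitely many possibilities for blocks $0,\dots,m$. Hence only countably many questions can follow a clean initial run, the empty run included. The union $Z$ of their sets $Z(q)$ has measure zero. If $\theta\notin Z$, induction shows that the run is clean through every step, whatever $a$ may be. Thus
$$\text{for $\theta\notin Z$, each $V_s$ is a locally constant function of $a$.}\tag{7}$$

For a deterministic method, fix $\theta\notin Z$ and let $f_s(a)$ be the indicator of $V_s<\frac12$.

For a randomized method, take $\theta$ uniform in $[0,1)^d$ and independent of the seed, and let $f_s(a)$ be the probability that $V_s<\frac12$. Statement (7) holds for each seed. Dominated convergence, first in $\theta$ and then in the seed, shows that $f_s$ is continuous. So in both cases each $f_s$ is continuous on $\{0,1\}^{\mathbb N}$.

If some terminating $a$ has $f_s(a)\le\frac12$ infinitely often, choose that $a$. Its value is $0$.

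Otherwise we build $a$ in stages. Extend the initial segment fixed so far by zeros. Choose a step $s$, later than all steps chosen before, at which this terminating sequence has $f_s>\frac12$. By continuity, fixing a longer initial segment of it preserves this inequality. Append a one to that segment and repeat. The resulting $a$ has value $1$, and $f_s(a)>\frac12$ infinitely often.

In either case the event $|V_s-M_P|\ge\frac12$ has probability at least $\frac12$ for infinitely many $s$. This proves the deterministic statement. In the randomized case the probability is averaged over $\theta$. Fatou's lemma gives
$$\int\limsup_s\ \Pr\big(|V_s-M_P|\ge\tfrac12\ \big|\ \theta\big)\,d\theta\ \ge\ \tfrac12,$$
so some $\theta$ has the required property. ∎

## 7. Programs with at most $k+2$ variables

*Proof of Theorem 2(b).* Corollary 1 covers $n=1$, so let $2\le n\le k+2$. The method shares its questions among three processes. It makes the announcements of the third until one of the first two succeeds. From then on it follows the successful process alone.

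*First process.* Ask in turn about the flats obtained by fixing two coordinates at rational values. They have dimension $n-2\le k$, and each answer shows all feasible points on the flat. The process succeeds when the feasible points found are not collinear. It then continues through the flats and announces the infimum of $g_0$ over the feasible points found so far.

Suppose $\dim F\ge2$. Some pair of coordinates maps the affine hull of $F$ onto $R^2$, and this map is open. So the points of $F$ at which those two coordinates are rational are dense in $F$. Hence the process succeeds exactly when $\dim F\ge2$, and then its announcements decrease to $M_P$.

*Second process.* Search for a positive integer $r$ such that $v(0)$ is less than the minimum of $v$ on the boundary of $B_r$. A strict inequality of this kind can be verified by finitely many value questions. If it holds, then $F\subset B_r$ by convexity. Conversely, if $F$ is nonempty and bounded then $v\to\infty$ at infinity, so such an $r$ exists.

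On success, run the method of Theorem 1. It converges by Corollary 1.

*Third process.* If neither process ever succeeds, $F$ is a ray or a line. The third process need work only in this case. Let $T$ be the line containing $F$ and let $\Pi$ be the orthogonal projection on $T$. The program with data $g_j\circ\Pi$ has value $M_P$. It has no gap, by the one-variable case of Corollary 1. It is therefore enough to supply answers to value questions about that program and to pass them to the method of Theorem 1.

The process keeps a guess $r$, beginning with $r=1$, that $F$ meets $B_r$. In parallel it tries to verify $\min_{B_r}v>0$. Whenever it does so, it increases $r$ and starts afresh. After finitely many changes the guess is correct and permanent. Since $F$ is unbounded, $F\cap B_{r+1}$ then contains a segment of length one.

Given $\delta>0$, find $\tilde v$ within $\delta$ of $v$ on $B_{r+1}$. The method then knows the set
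$$K_\delta=\{(z',z'')\in B_{r+1}^2:\ |z'-z''|=1,\ \tilde v(z')\le\delta,\ \tilde v(z'')\le\delta\}.$$
This set contains a pair spanning $T$. As $\delta\to0$ its pairs accumulate only at pairs of distinct feasible points, and all such pairs span $T$.

Given $z$ and $\eta>0$, halve $\delta$ until the projections of $z$ on all the lines spanned by pairs in $K_\delta$ are within $\eta$ of each other. By compactness this takes finitely many steps. One of these projections is $\Pi z$, so any one of them is within $\eta$ of $\Pi z$. The Lipschitz bounds of Section 2 now give $g_j(\Pi z)$ to any required tolerance. ∎

## 8. Dual programs without a limit

Let $\Lambda$ be a metric space of multipliers. A *dual on $\Lambda$* is a function $D(\lambda,P)\in[-\infty,+\infty]$ which is jointly upper semicontinuous in $\lambda$ and the data of P.

**Program D.** *Find $M_D=\sup_{\lambda\in\Lambda}D(\lambda,P)$.*

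We call the dual *perfect* on a class of programs if $M_D=M_P$ throughout the class. Duffin's definition requires this equality whenever $M_P$ is finite.

An infimum of continuous functions is upper semicontinuous. So the definition includes
$$D(\lambda,P)=\inf_zL(z,\lambda,g_0(z),\dots,g_p(z))$$
for every continuous $L$, whether linear in the data or not. Closed constraints on $(\lambda,P)$ are included by putting $D=-\infty$ where they fail. Recall that a space is $\sigma$-compact if it is a countable union of compact sets. Examples are $R^m$ and the disjoint union of all the $R^m$.

**THEOREM 3.** *Let $n\ge2$.*

*(a) Let $\Lambda$ be $\sigma$-compact. Suppose a dual on $\Lambda$ satisfies $M_D\le M_P$ for all Programs S$(a,0)$ with $a$ binary. Then one of these programs has $M_P=1$ and $M_D\le0$.*

*(b) Let $\Lambda$ be complete and separable but not $\sigma$-compact. Then some dual on $\Lambda$ is perfect for all Programs P.*

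Thus in (a) the dual closes no part of the gap between the subvalue and the value.

*Proof.* (a) Write $\Lambda=\bigcup\Lambda_i$ with $\Lambda_i$ compact. Let $C_{ij}$ be the set of binary $a$ such that $D(\lambda,S(a,0))\ge1/j$ for some $\lambda\in\Lambda_i$. Compactness and semicontinuity make $C_{ij}$ closed.

The set $C_{ij}$ contains no terminating sequence, since such a sequence has $M_P=0$. The terminating sequences are dense, so $C_{ij}$ is nowhere dense. They are also countable. By Baire's theorem some nonterminating $a$ avoids every $C_{ij}$, and this $a$ is as required.

(b) First let $\Lambda=\mathbb N^{\mathbb N}$. We let the multiplier vary with position, somewhat as with the price functions of [20]. Let $R(z)$ be the least positive integer $R$ with $z\in B_R$, and put
$$D(\lambda,P)=\inf_z\,[\,g_0(z)+\lambda_{R(z)}v(z)\,].$$
This is upper semicontinuous and is at most $M_P$.

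Let $c<M_P$. On the compact set $B_R\cap\{g_0\le c\}$ the function $v$ is positive. So there is an integer $\lambda_R$ with $g_0+\lambda_Rv\ge c$ on $B_R$. This sequence gives $D\ge c$, and hence $M_D=M_P$.

By a theorem of Hurewicz [14, Theorem 7.10], a complete separable metric space which is not $\sigma$-compact contains a closed copy of $\mathbb N^{\mathbb N}$. Put $D=-\infty$ outside that copy. ∎

Part (a) needs semicontinuity only for uniform convergence on $R^n$ of the data and of each derivative. Indeed $m$-neighbors differ only where $G\le2^{-m}$, and by (6) each derivative is uniformly small there.

The two questions of the introduction are closely related. For continuous methods they are equivalent on every class of programs.

**COROLLARY 2.** *A class of programs with finite values has a perfect dual on some $\sigma$-compact space if and only if, on that class, $M_P$ is a pointwise limit of continuous functions of the data.*

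*Proof.* If continuous functions $V_s$ converge to $M_P$, take $\Lambda=\mathbb N$ and $D(m,P)=\inf_{s\ge m}V_s(P)$.

Conversely, given the dual, each set $\{M_P>c\}$ is a countable union of closed sets, by the compactness argument in (a). The set $\{M_P<c\}$ is the union of the closed sets $\{u(R,0)\le c-1/j\}$. A real function on a separable metric space with these two properties is a pointwise limit of continuous functions [14, Theorem 24.10]. ∎

## 9. Further consequences in the plane

One might hope to avoid the oscillation in Theorem 1 by accepting an arbitrary limit when there is a gap. With value questions this cannot be done.

**COROLLARY 3.** *Let $n=2$. Suppose a method uses only value questions and converges to $M_P$ on every consistent program with piecewise linear data. Then it has a run, on some consistent convex program, in which both $0$ and $1$ are limit points of $V_s$.*

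*Proof.* For binary $a$, let $\kappa_i$ be the least $j\ge i$ with $a_j=0$. Put $1/\kappa_i=0$ if there is none. Minimize $y$ subject to
$$\max\Big(0,\,-x,\,-y,\ \sup_i2^{-i}(a_i-y-x/\kappa_i)\Big)\le0.$$
The point $(0,1)$ is always feasible, and the data depend continuously on $a$. If $a$ is eventually constant, the constraint has finitely many linear pieces and the value is that constant.

Extend the initial segment fixed so far by zeros at odd stages and by ones at even stages. At stage $m$, continue the run until a new announcement is within $1/m$ of the current value. The finitely many answers given remain admissible for all sequences sharing a long enough initial segment with the current one. Fix that segment and pass to the next stage. All the answers are admissible for the limiting sequence. ∎

Deciding whether there is a gap is harder than finding the value. Call a function of the data a *$j$-fold limit* if it arises from continuous functions by $j$ successive pointwise limits.

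**COROLLARY 4.** *For $n\ge2$, the indicator of the condition $M_*=M_P$ is a threefold limit. It is not a twofold limit, even on the Programs S.*

*Proof.* We use two facts from [14, Sections 23.A and 24]. A real function on a separable metric space is a $j$-fold limit exactly when inverse images of open sets belong to the Borel class $\Sigma^0_{j+1}$. The set of $b\in\mathbb N^{\mathbb N}$ with $b_i\to\infty$ is not in $\Sigma^0_3$.

The set $\{M_P\ge c\}$ is a countable intersection of open sets, by the proof of Corollary 2. So is $\{M_*\le c\}$, which says that for every $j$ some $z$ has $v(z)<1/j$ and $g_0(z)<c+1/j$. A gap means that $M_*\le c<c'\le M_P$ for some rationals $c,c'$. This is a $\Sigma^0_3$ condition, so three limits suffice.

Now put $a_i=1/(1+b_i)$. Program S$(a,0)$ depends continuously on $b$, and it has no gap exactly when $b_i\to\infty$. So two limits do not suffice. ∎

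For Turing machines, a single program defeats all methods at once.

**COROLLARY 5.** *There is a consistent convex program in two variables, with objective $y$ and one computable $C^\infty$ constraint, whose value lies in $[0,1]$ and is not the limit of any computable sequence of rationals.*

*Proof.* Zheng and Weihrauch [23] show that there is a computable rational sequence whose upper limit is finite and is not the limit of any computable rational sequence. After translation and truncation we may take this sequence $a$ in $[0,1]$. Use Program S with $d=0$. Its constraint is computable, because $0\le G-G_m\le2^{-m}$ and $G_m$ can be found to any accuracy by a search in $\gamma$. ∎

## References

[1] Andrews, R., J. Carpentier and A. Taylor, "Augmented Lagrangian methods for infeasible convex optimization problems and diverging proximal-point algorithms", arXiv:2506.22428.

[2] Bastounis, A., A. C. Hansen and V. Vlačić, "The extended Smale's 9th problem", arXiv:2110.15734.

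[3] Ben-Israel, A., A. Ben-Tal and S. Zlobec, *Optimality in Nonlinear Programming: A Feasible Directions Approach*, Wiley, 1981.

[4] Bonic, R. and J. Frampton, "Smooth functions on Banach manifolds", J. Math. Mech. 15 (1966), 877–898.

[5] Borwein, J. M., "A note on perfect duality and limiting Lagrangeans", Math. Programming 18 (1980), 330–337.

[6] Borwein, J. M. and H. Wolkowicz, "Regularizing the abstract convex program", J. Math. Anal. Appl. 83 (1981), 495–530.

[7] Doyle, P. and C. McMullen, "Solving the quintic by iteration", Acta Math. 163 (1989), 151–180.

[8] Duffin, R. J., "Convex analysis treated by linear programming", Report 72-12, Carnegie-Mellon University, 1972; Math. Programming 4 (1973), 125–143.

[9] Duffin, R. J. and R. G. Jeroslow, "Lagrangean functions and affine minorants", Math. Programming Study 14 (1981), 48–60.

[10] Duffin, R. J. and L. A. Karlovitz, "An infinite linear program with a duality gap", Management Science 12 (1965), 122–134.

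[11] Gold, E. M., "Limiting recursion", J. Symbolic Logic 30 (1965), 28–48.

[12] Hansen, A. C., "On the solvability complexity index, the $n$-pseudospectrum and approximations of spectra of operators", J. Amer. Math. Soc. 24 (2011), 81–124.

[13] Hu, H., "An exact dual for second-order cone programming using only Lorentz-cone constraints", arXiv:2609.06757.

[14] Kechris, A. S., *Classical Descriptive Set Theory*, Springer, 1995.

[15] Liu, M. and G. Pataki, "Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming", Math. Programming 167 (2018), 435–480.

[16] Nemirovski, A. S. and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[17] Ramana, M. V., "An exact duality theory for semidefinite programming and its complexity implications", Math. Programming 77 (1997), 129–162.

[18] Rockafellar, R. T., "Ordinary convex programs without a duality gap", J. Optim. Theory Appl. 7 (1971), 143–148.

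[19] Ryu, E. K., Y. Liu and W. Yin, "Douglas–Rachford splitting and ADMM for pathological convex optimization", Comput. Optim. Appl. 74 (2019), 747–778.

[20] Tind, J. and L. A. Wolsey, "An elementary survey of general duality theory in mathematical programming", Math. Programming 21 (1981), 241–261.

[21] Tsuchiya, T., B. F. Lourenço, M. Muramatsu and T. Okuno, "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms", Math. Programming 200 (2023), 531–568.

[22] Zhang, H., L. Chen, J. Xu and J. Zhang, "Functionally constrained algorithm solves convex simple bilevel problems", Advances in Neural Information Processing Systems 37 (2024).

[23] Zheng, X. and K. Weihrauch, "The arithmetical hierarchy of real numbers", Math. Logic Quarterly 47 (2001), 51–65.
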